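# On the Parameterization of Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box variational inference (BBVI) is usually run on unconstrained parameters, while its best guarantees require constraints and a non-smooth objective. We determine when a change of parameters can close this gap, considering all parameterizations of the location-scale family. In dimension $d\ge2$, a full-rank family has an unconstrained parameterization that makes the objective strongly convex, with at most quadratic growth, for every log-smooth and strongly log-concave posterior **if and only if the family is Gaussian**. The objective can also be made smooth **if and only if, in addition, $d=2$**. For mean-field families, all of these properties are always attainable. The Gaussian parameterization is explicit. Under it, plain stochastic gradient descent reaches accuracy $\epsilon$ with $\widetilde{\mathcal O}(d^2\kappa/\epsilon)$ gradient evaluations, where $\kappa$ is the condition number. We also characterize the convex parameterizations of Gaussians by their one-dimensional marginals and their entropy.

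## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014; Kucukelbir et al., 2017) fits a distribution to a posterior by stochastic gradient descent (SGD). Every implementation has to decide how to keep the scale matrix nonsingular. Software commonly passes its diagonal through a nonlinear *conditioner*, such as the exponential or softplus, so that any optimizer can be used. Theory favors the linear parameterization, which preserves convexity but needs a projection or a proximal step (Domke, 2020).

Kim et al. (2023) made this conflict precise. A conditioner can make the entropy smooth, but it destroys the strong convexity of the energy. For full-rank families, it can destroy convexity and smoothness even when the posterior is Gaussian. They concluded that nonlinear parameterizations are suboptimal, and later analyses have largely adopted the linear one (Kim et al., 2025, 2026; Park et al., 2026).

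Diagonal conditioners, however, are a very small class of parameterizations. This leaves the underlying question open: *can any choice of parameters turn BBVI into an unconstrained, smooth, strongly convex problem?* We answer this question for every mean-field and full-rank location-scale family. The negative answers allow any number of parameters and assume no particular form for the parameterization.

| Variational family | Unconstrained and strongly convex, with at most quadratic growth | Also smooth |
|---|---|---|
| Mean-field, any base | Yes (Proposition 1) | Yes (Proposition 1) |
| Full-rank Gaussian, $d=2$ | Yes (Theorem 2) | Yes (Proposition 1) |
| Full-rank Gaussian, $d\ge3$ | Yes (Theorem 2) | **No** (Theorem 4) |
| Full-rank non-Gaussian, $d\ge2$ | **No** (Theorem 3) | **No** (Theorem 3) |

❶ **Characterization of Convex Parameterizations:** Theorem 1 shows that, for Gaussians, convexity for all log-concave posteriors is equivalent to an affine mean, convex marginal standard deviations, and a concave entropy.

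❷ **Removing the Constraints:** Theorem 2 constructs an unconstrained parameterization of all Gaussians that preserves convexity and strong convexity, with no dependence on $d$ in the modulus.

❸ **Impossibility Results:** Theorem 3 shows that no other base distribution allows this. Theorem 4 shows that smoothness cannot be added once $d\ge3$.

❹ **Convergence of Plain SGD:** Theorem 5 gives a global guarantee with no projection or proximal step. Its dependence on $\kappa$ is optimal up to a factor $\kappa^{o(1)}$.

## 2 Background

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The symmetric and positive definite $d\times d$ matrices are $\mathbb S^d$ and $\mathbb S^d_{++}$, and $\operatorname{sym}M=(M+M^\top)/2$. A function is *smooth* if its gradient is globally Lipschitz. The relative interior of a convex set $Z$ is $\operatorname{ri}Z$.

### 2.1 Black-Box Variational Inference

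Let $\pi\propto e^{-\ell}$ be a posterior on $\mathbb R^d$. BBVI minimizes the negative evidence lower bound (ELBO)
$$F(\lambda)=f(\lambda)+h(\lambda),\qquad f(\lambda)=\mathbb E_{z\sim q_\lambda}\ell(z),$$
where $f$ is the *energy* and $h$ is the negative entropy of $q_\lambda$. Up to a constant, $F(\lambda)=\mathrm{KL}(q_\lambda\,\|\,\pi)$.

**Definition 1 (Regular Target).** The target is *regular* if $\ell\in C^2$ and $\mu I\preceq\nabla^2\ell\preceq LI$ for some $0<\mu\le L<\infty$. Its condition number is $\kappa=L/\mu$.

### 2.2 Variational Family

**Definition 2 (Location-Scale Family).** Let $u\in\mathbb R^d$ have i.i.d. coordinates from a symmetric *base distribution* with unit variance and finite differential entropy. Consider the laws of $z=m+Cu$, with $m\in\mathbb R^d$. The *mean-field* family takes $C$ diagonal, and the *full-rank* family takes $C$ lower triangular. In both cases, the diagonal is positive.

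We drop the constant in the entropy and write $h=-\log\det C$. For a Gaussian base, the full-rank family consists of all nondegenerate Gaussians, and any square root of the covariance $\Sigma=CC^\top$ may replace $C$. The standard deviation of $x^\top z$ is denoted by
$$\sigma_x(\lambda)=\sqrt{x^\top\Sigma(\lambda)x}.$$

### 2.3 Parameterizations

A *parameterization* is any map $\lambda\mapsto q_\lambda$ from a convex set $\Lambda\subseteq\mathbb R^p$ into the family. It is fixed before the target is chosen. We assume neither injectivity nor continuity.

**Definition 3.** A parameterization is

1. *convex* if $F$ is convex for every regular target;
2. *admissible* if $\Lambda=\mathbb R^p$, every member of the family is attained, and, for every regular target, $F$ is strongly convex and bounded above by a quadratic;
3. *smoothly admissible* if it is admissible and $F$ is smooth for every regular target.

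The constants may depend on the target and on $d$.

**Remark 1.** The quadratic upper bound is implicit in the usual analyses of SGD for BBVI. They bound the second moment of an unbiased gradient estimator by an affine function of $F(\lambda)-F^*$ (Kim et al., 2023) or of $\|\lambda-\lambda^*\|^2$ (Domke et al., 2023). Either bound forces $F$ to grow at most quadratically.

## 3 The Evidence Lower Bound Under General Parameterizations

### 3.1 Convexity

Definition 3 quantifies over all regular targets. For Gaussians, convexity reduces to three conditions that do not involve a target.

**Theorem 1.** *A parameterization $\lambda\mapsto\mathcal N(m(\lambda),\Sigma(\lambda))$ is convex if and only if*

*(i) $m$ is affine,*

*(ii) $\sigma_x$ is convex for every $x\in\mathbb R^d$, and*

*(iii) $\log\det\Sigma$ is concave.*

*In that case, $F$ is convex for every convex $\ell:\mathbb R^d\to\mathbb R$, with the value $+\infty$ allowed.*

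*Proof.* See Appendix A.2.

**Example 1.** Let $d\ge2$, and let $C$ have diagonal $\phi(s_1),\dots,\phi(s_d)$ and free lower entries, where $\phi$ maps an interval onto $(0,\infty)$. Set $C_{21}=1$ and $x=(1,-k,0,\dots,0)$, and let $\phi(s_2)\to0$. Condition (ii) requires $|\phi-k|$ to be convex for every $k$. Taking $k=0$ and $k\to\infty$ shows that $\phi$ is affine. Thus every nonlinear diagonal conditioner breaks convexity.

### 3.2 Admissible Parameterizations

In place of transforming the diagonal entries separately, we shift all eigenvalues by the same amount.

**Definition 4 (Shifted Parameterization).** For $S\in\mathbb S^d$, let $\theta(S)$ be the number $\theta>0$ such that $S+\theta I\succ0$ and
$$\frac1d\log\det\big(I+(S+\theta I)^{-1}\big)=\theta+\frac{\theta^2}{2}.\tag{1}$$
For $\lambda=(m,S)\in\mathbb R^d\times\mathbb S^d$, set $C=S+\theta(S)I$ and $q_\lambda=\mathcal N(m,C^2)$.

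Given the eigenvalues of $S$, (1) is a monotone equation in one variable. It implies
$$h(\lambda)=d\Big(\theta+\frac{\theta^2}2\Big)-\log\det(I+C),\tag{2}$$
which has no logarithmic singularity.

**Theorem 2.** *The shifted parameterization is a well-defined, real-analytic bijection onto the nondegenerate Gaussians, and it is admissible. Moreover:*

*(i) If $\ell$ is convex, then $F$ is convex.*

*(ii) If $\ell$ is $\mu$-strongly convex, then $F$ is $\frac{\mu}{1+\mu}$-strongly convex.*

*Proof.* See Appendix A.3.

In two cases, we can also obtain smoothness. Define the conditioner
$$\phi(s)=\begin{cases}1+s,&s\ge0,\\ \exp(s-s^2/2),&s<0.\end{cases}\tag{3}$$

**Proposition 1.** *The following parameterizations, with $m$ as a free parameter, are smoothly admissible. For every regular target, they satisfy $\min(\mu,1)\,I\preceq\nabla^2F\preceq(4L+2)I$.*

*(i) For the mean-field family with any base, $C=\operatorname{diag}(\phi(s_1),\dots,\phi(s_d))$.*

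*(ii) For the full-rank Gaussian family with $d=2$,*
$$C=\begin{pmatrix}\rho+a&b\\ b&\rho-a\end{pmatrix},\qquad \rho=\sqrt{a^2+b^2+\phi(s)^2},\qquad (a,b,s)\in\mathbb R^3 .$$

*Proof.* See Appendix A.3.

**Remark 2.** Kim et al. (2023, Theorem 2) show that a positive conditioner on $\mathbb R$ prevents the *energy* from being strongly convex. Proposition 1 shows that this conclusion does not extend to the ELBO. With a Gaussian left tail in (3), the entropy gains curvature wherever the energy loses it.

### 3.3 Impossibility Results

The shifted parameterization uses a symmetric square root, which is available because the Gaussian base is rotation invariant. For other bases, there is no substitute.

**Theorem 3.** *Let $d\ge2$. If the base is not Gaussian, the full-rank family has no admissible parameterization.*

*Proof.* See Appendix A.4.

For Gaussians, the remaining question is whether Proposition 1(ii) extends to higher dimensions.

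**Theorem 4.** *Let $d\ge3$, and consider any convex parameterization of all nondegenerate Gaussians with $\Lambda=\mathbb R^p$. For the standard Gaussian target, $F$ cannot be both smooth and strongly convex. In particular, no smoothly admissible parameterization exists.*

*Proof.* See Appendix A.5.

The proof views the parameterization from far away, where part of the parameter space maps to singular covariances. On each set of parameters whose covariances share a null vector, convexity and smoothness force the covariance to have a linear square root. When $d\ge3$, any two rank-one covariances share a null vector, so these linear pieces interact. The Borsuk–Ulam theorem then produces $d(d+1)/2+1$ linearly independent vectors in a space of dimension $d(d+1)/2$.

## 4 Convergence Analysis of Black-Box Variational Inference

Although smoothness is unattainable, SGD does not need it. We consider a regular target and rescale $z$ so that $L=1$ and $\mu=1/\kappa$.

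**Plain SGD.** Under the shifted parameterization, iterate
$$\lambda_{t+1}=\lambda_t-\gamma_t\,\widehat g(\lambda_t;u_t),\qquad u_t\overset{\text{i.i.d.}}\sim\mathcal N(0,I).\tag{4}$$
Here, $\widehat g(\lambda;u)=\nabla_\lambda[\ell(m+Cu)+h(\lambda)]$ is the one-sample reparameterization gradient. Explicitly, with $z=m+Cu$, it has components $\widehat g_m=\nabla\ell(z)$ and
$$\widehat g_S=\operatorname{sym}\big(\nabla\ell(z)u^\top\big)-(I+C)^{-1}+\big[u^\top\nabla\ell(z)+d(1+\theta)-\operatorname{tr}(I+C)^{-1}\big]\nabla\theta .\tag{5}$$
Differentiating (1) gives
$$\nabla\theta=-\frac{G}{\operatorname{tr}G+d(1+\theta)},\qquad G=C^{-1}-(I+C)^{-1}\succ0 .\tag{6}$$
In particular, $\|\nabla\theta\|\le1$.

**Gradient Variance Bound.** The following bound holds on the whole parameter space, including where $C$ is nearly singular.

**Lemma 1.** *With $\alpha=1500(d+\log\kappa)$, we have $\mathbb E\|\widehat g(\lambda;u)\|^2\le\alpha\,(d+F(\lambda)-F^*)$ for every $\lambda$.*

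*Proof.* See Appendix A.6.

**Theorem 5.** *Let $t_0=4\kappa\alpha$, $\gamma_t=4\kappa/(t+t_0)$, and $\Delta_0=F(\lambda_0)-F^*$. Let $\bar\lambda_T$ be the average of $\lambda_0,\dots,\lambda_{T-1}$ from (4), with weights proportional to $t+t_0-1$. Then*
$$\mathbb EF(\bar\lambda_T)-F^*\le\frac{2t_0^2\Delta_0}{T^2}+\frac{2dt_0}{T}.$$
*Hence the expected excess KL divergence is at most $\epsilon$ after*
$$T=\mathcal O\Big(\kappa\,(d+\log\kappa)\big(d/\epsilon+\sqrt{\Delta_0/\epsilon}\big)\Big)$$
*gradient evaluations.*

*Proof.* See Appendix A.6.

**Remark 3.** For nonlinear parameterizations, Kim et al. (2023) obtain an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ steps, under an assumption that can fail for Gaussian targets. For proximal SGD with the linear parameterization and the same type of estimator, the bound reported by Kim et al. (2026, Table 1) is $d\kappa^2\operatorname{tr}(\mu\Sigma^*)/\epsilon$. It lies between $d^2\kappa/\epsilon$ and $d^2\kappa^2/\epsilon$, and the leading term in Theorem 5 attains the lower end up to a logarithm. This gain in $\kappa$ comes from Lemma 1. The role of the parameterization is to remove the proximal step.

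**Remark 4.** Park et al. (2026) prove that every randomized algorithm needs $\kappa^{1-o(1)}$ derivative evaluations at a fixed accuracy, with $d=\Theta(\log^2\kappa)$ and $\Delta_0=\mathcal O(1)$. In that regime, Theorem 5 gives $\kappa^{1+o(1)}$.

## 5 Discussions

**Conclusions.** Unconstrained and strongly convex BBVI, in the sense of Definition 3, is possible for all mean-field families and for exactly one full-rank family, the Gaussian. In dimension three and above, no full-rank family admits an objective that is also smooth. The need to go beyond the standard theory of smooth, strongly convex optimization is therefore a property of the family itself.

**Related Works.** Convexity under the linear parameterization is due to Challis and Barber (2013), Titsias and Lázaro-Gredilla (2014), and Domke (2020). Earlier negative results concern specific alternatives: diagonal conditioners (Kim et al., 2023), conditional parameterizations (Ko et al., 2024), and expectation parameters (Wu and Gardner, 2024). Hotti et al. (2024) study smoothness and gradient variance under nonlinear conditioners, and Pinheiro and Bates (1996) compare classical unconstrained covariance parameterizations.

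Removing a semidefinite constraint through the smallest eigenvalue is an established idea (Helmberg and Rendl, 2000; Renegar, 2016). Equation (1) modifies it so that the map is bijective and the entropy supplies curvature. Jourdain and Pagès (2024) study necessary and sufficient conditions for convex order between a Gaussian and a Gaussian mixture, and Lemma 3 is closely related to the two-component case. Its proof uses the eigenbasis of the Gaussian transport map, as in Fuchs and Caves (1995). The averaging in Theorem 5 follows Lacoste-Julien et al. (2012).

**Limitations.** A step of (4) costs $\mathcal O(d^3)$ operations, against $\mathcal O(d^2)$ for proximal SGD with a Cholesky factor. We have not evaluated the new parameterizations empirically. Theorems 3 and 4 are global statements and do not exclude good behavior on a bounded region.

**Open Problems.** Does Theorem 3 hold for all convex parameterizations on $\mathbb R^p$, without the growth conditions? Is there an admissible Gaussian parameterization whose stochastic gradient costs $\mathcal O(d^2)$?

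## A Proofs

We repeatedly use the fact that a family of convex functions, uniformly bounded on a ball, is uniformly Lipschitz on any smaller concentric ball.

### A.1 Auxiliary Lemmas

**Lemma 2.** *Under a convex parameterization, with any base, $m$ is affine. Furthermore, $h$, $\mathbb E(x^\top z)^2$, and $\mathbb E|x^\top z-k|$ are convex in $\lambda$ for all $x\in\mathbb R^d$ and $k\in\mathbb R$.*

*Proof.* If $\ell$ is regular, so is $t\ell$ for $t>0$. Hence $tf+h$ is convex. Letting $t\to0$ and $t\to\infty$ shows that $h$ and $f$ are convex. Now take $\ell=g+\varepsilon\|z\|^2$, where $g$ is one of $\pm x^\top z$, $(x^\top z)^2$, and $\sqrt{\varepsilon^2+(x^\top z-k)^2}$, and let $\varepsilon\to0$. ∎

**Lemma 3.** *Let $\Sigma,\Sigma_0,\Sigma_1\in\mathbb S^d_{++}$ satisfy*
$$\sqrt{x^\top\Sigma x}\le\sqrt{x^\top\Sigma_0x}+\sqrt{x^\top\Sigma_1x}\quad\text{for all }x.$$
*Then there are jointly Gaussian $Y_i\sim\mathcal N(0,\Sigma_i)$, $i=0,1$, with $\operatorname{Cov}(Y_0+Y_1)\succeq\Sigma$.*

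*Proof.* The matrices $\operatorname{Cov}(Y_0+Y_1)$ arising from jointly Gaussian couplings form a compact convex set $\mathcal K$. Suppose none dominates $\Sigma$. Separation gives $M\succeq0$ with
$$\operatorname{tr}(M\Sigma)>\max_{\Sigma'\in\mathcal K}\operatorname{tr}(M\Sigma').$$
After a perturbation, $M\succ0$. Applying $M^{1/2}$ to all vectors, we may assume $M=I$.

Choose $Q\succ0$ with $Q\Sigma_0Q=\Sigma_1$, and set $Y_1=QY_0$. Let $(e_i)$ be an orthonormal eigenbasis of $Q$. Each $e_i^\top Y_1$ is a positive multiple of $e_i^\top Y_0$, so their standard deviations add. By the hypothesis, $\operatorname{Var}(e_i^\top(Y_0+Y_1))\ge e_i^\top\Sigma e_i$. Summing over $i$ contradicts the separation. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Let $\lambda_t=(1-t)\lambda_0+t\lambda_1$, with $0<t<1$. By (ii) and Lemma 3, there are jointly Gaussian $z_i\sim q_{\lambda_i}$ such that $(1-t)z_0+tz_1$ has covariance at least $\Sigma(\lambda_t)$. By (i), its mean is $m(\lambda_t)$. It is therefore distributed as a draw from $q_{\lambda_t}$ plus independent centered noise. For convex $\ell$, two applications of Jensen's inequality give
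$$f(\lambda_t)\le\mathbb E\,\ell((1-t)z_0+tz_1)\le(1-t)f(\lambda_0)+tf(\lambda_1).$$
Condition (iii) makes $h$ convex.

**Necessity.** Lemma 2 gives (i) and (iii). For (ii), fix $x\ne0$ and a segment indexed by $t\in[0,1]$. Write $x^\top z\sim\mathcal N(m_t,\sigma(t)^2)$, where $m_t$ is affine. Since $m_t^2+\sigma(t)^2$ is convex, $\sigma$ is continuous on $(0,1)$, and its endpoint values are at least its one-sided limits. It suffices to prove convexity on $(0,1)$.

Suppose $\sigma$ rises above one of its chords. Tilt that chord slightly if it is horizontal, and raise it until it lies above the graph. We obtain an interval and a *nonconstant* affine function $l\ge\sigma$ on it, with equality at an interior point and strict inequality at both ends.

Since $l$ is nonconstant, $m_t=k+v\,l(t)$ for some constants $k,v$. The map $s\mapsto\mathbb E|a+su_1|$ is strictly increasing on $s>0$. Hence
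$$\mathbb E|x^\top z-k|=\mathbb E|v\,l(t)+\sigma(t)u_1|\le l(t)\,\mathbb E|v+u_1|,$$
with equality at the interior point and strict inequality at both ends. The right side is affine, so the left side is not convex. This contradicts Lemma 2. ∎

### A.3 Admissible Parameterizations

**Proof of Theorem 2.**

*Bijection.* On the interval $\{\theta>0:S+\theta I\succ0\}$, the left side of (1) is strictly decreasing, and it exceeds the right side near the left endpoint. The right side increases to infinity. Thus $\theta(S)$ exists and is unique, and it is analytic by the implicit function theorem. Conversely, each $C\succ0$ comes from exactly one $S$, namely
$$S=C-\theta I,\qquad\theta=\sqrt{1+\tfrac2d\log\det(I+C^{-1})}-1 .$$

*Convexity of $\theta$.* Let $\mathcal D=\{(S,\vartheta):\vartheta>0,\ S+\vartheta I\succ0\}$. The epigraph of $\theta$ is the subset of $\mathcal D$ where
$$\det\big(I-(I+S+\vartheta I)^{-1}\big)^{1/d}\ge e^{-\vartheta-\vartheta^2/2}.$$
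The left side is concave, because matrix inversion is operator convex and $\det^{1/d}$ is concave and increasing. The right side is convex for $\vartheta>0$. Hence the epigraph is convex.

*Convexity of $F$.* By (2), $F(m,S)=\Phi(m,S,\theta(S))$, where
$$\Phi(m,S,\vartheta)=\mathbb E\,\ell(m+(S+\vartheta I)u)+d\Big(\vartheta+\frac{\vartheta^2}2\Big)-\log\det(I+S+\vartheta I).$$
This function is jointly convex on $\mathbb R^d\times\mathcal D$. It is also nondecreasing in $\vartheta$. Indeed, $(S+\vartheta I)^2$ increases with $\vartheta$ in the semidefinite order, so the first term is nondecreasing by Jensen's inequality. The other terms have total derivative $d(1+\vartheta)-\operatorname{tr}(I+S+\vartheta I)^{-1}>0$.

Let $\ell$ be $\mu$-strongly convex, with $\mu\ge0$. Take two parameters, and write $\delta m,\delta S,\delta C,\delta\theta$ for the differences between their values. By convexity of $\theta$ and monotonicity of $\Phi$,
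$$\begin{aligned}F(\lambda_t)&\le\Phi\big(\lambda_t,(1-t)\theta_0+t\theta_1\big)\\&\le(1-t)F(\lambda_0)+tF(\lambda_1)-\frac{t(1-t)}2\big[\mu\|\delta m\|^2+\mu\|\delta C\|^2+d(\delta\theta)^2\big].\end{aligned}\tag{7}$$
This proves (i). Since $\delta S=\delta C-\delta\theta\,I$, the Cauchy–Schwarz inequality gives
$$\|\delta S\|^2\le(1+1/\mu)\big(\mu\|\delta C\|^2+d(\delta\theta)^2\big),$$
which proves (ii).

Finally, $\theta$ is Lipschitz by (6). By (2), $F$ is then bounded above by a quadratic for every regular target. ∎

**Proof of Proposition 1.** The function (3) is a convex $C^2$ bijection from $\mathbb R$ to $(0,\infty)$. Direct differentiation gives
$$0\le\phi\phi''\le(\phi')^2\le1,\qquad0\le-(\log\phi)''\le1 .$$
Moreover, $\phi'=1$ for $s\ge0$, and $-(\log\phi)''=1$ for $s\le0$. Below, dots denote derivatives along a line in parameter space.

(i) We have
$$\ddot F=\mathbb E[\dot z^\top\nabla^2\ell(z)\dot z]+\sum_i\Big(\phi''(s_i)\,\mathbb E[u_i\partial_i\ell(z)]-(\log\phi)''(s_i)\Big)\dot s_i^2 .$$
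The first term lies between $\mu$ and $L$ times $\|\dot m\|^2+\sum_i\phi'(s_i)^2\dot s_i^2$. Subtracting from $\partial_i\ell(z)$ its value at $u_i=0$ shows that $0\le\mathbb E[u_i\partial_i\ell(z)]\le L\phi(s_i)$. (The lower bound is Proposition 1(i) of Kim et al., 2023.) Thus $\ddot F$ lies between $\min(\mu,1)\|\dot\lambda\|^2$ and $(2L+1)\|\dot\lambda\|^2$.

(ii) Here, $\det C=\phi(s)^2$ and $\operatorname{tr}C=2\rho$. The map is a bijection onto $\mathbb S^2_{++}$, and $\rho$ is convex. We have
$$\ddot f=\mathbb E[\dot z^\top\nabla^2\ell(z)\dot z]+\ddot\rho\;\mathbb E[u^\top\nabla\ell(z)].$$
Gaussian integration by parts gives $\mathbb E[u^\top\nabla\ell(z)]=\operatorname{tr}(C\,\mathbb E\nabla^2\ell(z))\in[2\mu\rho,2L\rho]$. Hence $\ddot f$ lies between $\mu$ and $L$ times
$$\|\dot m\|^2+2(\dot a^2+\dot b^2+\dot\rho^2+\rho\ddot\rho)=\|\dot m\|^2+4(\dot a^2+\dot b^2)+2\big((\phi')^2+\phi\phi''\big)\dot s^2 .$$
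Adding $\ddot h=-2(\log\phi)''\dot s^2$ gives the bounds. ∎

### A.4 Proof of Theorem 3

Suppose an admissible parameterization exists. By Lemma 2, $\{m=0\}$ is an affine subspace. We restrict to it and identify it with $\mathbb R^n$. All quadratic forms of $\Sigma(\lambda)$ are convex, so $\Sigma$ and its Cholesky factor $C$ are continuous.

The objective for the standard Gaussian target is $F_0=\frac12\|C\|^2+h$. It is bounded above by a quadratic, and the convex function $h$ is bounded below by an affine one. Therefore $\|C(\lambda)\|=\mathcal O(1+\|\lambda\|)$.

For $R\ge1$, let $a(\lambda),b(\lambda),c(\lambda)$ be the $(1,1)$, $(2,1)$, and $(2,2)$ entries of $C(R\lambda)/R$. They are bounded on bounded sets, uniformly in $R$.

**Step 1: The law of the second coordinate constrains $(b,c)$.** On laws with finite mean, consider the metric
$$\varrho(X,Y)=\sup_k\big|\mathbb E|X-k|-\mathbb E|Y-k|\big|.$$
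The law of $bu_1+cu_2$ is continuous in $(b,c)$ for this metric. Let
$$E=\{(b,c):c\ge0,\ |b-1|+c=1/10\}.$$
Suppose $bu_1+cu_2$ had the law of $u_1$ for some $(b,c)\in E$. Then $b^2+c^2=1$ and $0<b,c<1$. Iterating this identity represents $u_1$, in law, as a normalized sum of independent copies whose largest weight tends to zero. The Lindeberg central limit theorem would make the base Gaussian (cf. Pólya, 1923).

By compactness, there is therefore $\omega\in(0,1/10)$ such that $\varrho(bu_1+cu_2,u_1)\ge3\omega$ on $E$.

**Step 2: Many parameters lie in a fixed ball.** Fix an integer $J$. For $j=0,\dots,J$, choose $\lambda_j$ so that $C(R\lambda_j)/R$ is the identity matrix, except that $(a,b,c)=(20^{-j},1,\omega)$. For $R$ large enough, $h(R\lambda_j)\le0$, so $F_0(R\lambda_j)\le(d+1)R^2/2$. Strong convexity gives $\|\lambda_j\|\le K_0$, with $K_0$ independent of $J$ and $R$.

The functions $\lambda\mapsto\mathbb E|bu_1+cu_2-k|-|k|$ are convex by Lemma 2. They are bounded on bounded sets, uniformly in $k$ and $R$, so they are uniformly Lipschitz on the ball of radius $K_0+1$.

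At $\lambda_j$, we have $\varrho(bu_1+cu_2,u_1)\le\omega$. Hence there is $\delta>0$, independent of $J$ and $R$, such that this distance is at most $2\omega$ whenever $\|\lambda-\lambda_j\|\le\delta$. On that ball, the continuous function $(b,c)$ cannot reach $E$. Consequently,
$$|b-1|+c<1/10\qquad\text{whenever }\|\lambda-\lambda_j\|\le\delta.\tag{8}$$

**Step 3: Convexity fails.** If $J$ is large, some $i<j$ satisfy $\|\lambda_i-\lambda_j\|\le\delta$. Along the segment $\lambda_j+t(\lambda_i-\lambda_j)$, $t\in[-1,1]$, define
$$\beta(t)=20^ia,\qquad\chi(t)=\frac{\mathbb E|(b-\beta(t))u_1+cu_2|}{\mathbb E|u_1|}.$$
Then $\beta$ is positive and continuous, with $\beta(1)=1$ and $\beta(0)\le1/20$. The function $\chi$ is a positive multiple of $\mathbb E|z_2-20^iz_1|$, so it is convex.

By (8), $\chi$ differs from $|1-\beta|$ by at most $0.1$. Thus $\chi(1)\le0.1$ and $\chi(0)\ge0.85$. If $\beta(t)=1$ for some $t<0$, convexity gives $\chi(0)\le0.1$. Otherwise, $0<\beta(-1)<1$, so $\chi(-1)\le1.1$, and convexity gives $\chi(0)\le0.6$. Both cases are contradictions. ∎

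### A.5 Proof of Theorem 4

We use the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ takes the same value at some antipodal pair. In particular, an odd such map has a zero.

Suppose the theorem is false. As before, restrict to $\{m=0\}\cong\mathbb R^n$. There, $F_0=\frac12\operatorname{tr}\Sigma-\frac12\log\det\Sigma$ is smooth and strongly convex. By Theorem 1, every $\sigma_x$ is convex and $\log\det\Sigma$ is concave. In particular, $\Sigma$ is continuous and convex in the semidefinite order.

#### A.5.1 The Large-Scale Limit

**Dimension.** Suppose $\Sigma(\lambda)=\Sigma(\lambda')=M$. At the midpoint, $\Sigma\preceq M$ and $\det\Sigma\ge\det M$, so $\Sigma=M$. Strong convexity of $F_0$ forces $\lambda=\lambda'$. Thus $\Sigma:\mathbb R^n\to\mathbb S^d_{++}$ is a continuous bijection. It is proper because $F_0$ is coercive, so it is a homeomorphism. By invariance of dimension,
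$$n=d(d+1)/2.\tag{9}$$

**Smoothness.** If a sum of convex functions is smooth, so is each summand. Applying this to $F_0$ shows that $x^\top\Sigma x$ is smooth for every unit vector $x$. By polarization, the derivative $\mathrm D\Sigma$ is Lipschitz.

**A bounded ray.** The closed convex set $\{\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma(0)\}$ contains the preimages of $\varepsilon I$ for all small $\varepsilon$. It is therefore unbounded, and contains a ray $\{tr:t\ge0\}$ with $r\ne0$.

**Rescaling.** Let $\Sigma_R(\lambda)=\Sigma(R\lambda)/R^2$ for $R\ge1$. For $M\succeq0$, let $\iota_R(M)$ be the unique point at which $\Sigma_R$ equals $M+R^{-2}I$. The map $\iota_R$ is continuous. Since $F_0(R\,\iota_R(M))\le(R^2\operatorname{tr}M+d)/2$, it is bounded on bounded sets, uniformly in $R$.

The derivatives $\mathrm D\Sigma_R$ are uniformly Lipschitz, while $\Sigma_R(0)$ and $\mathrm D\Sigma_R(0)$ tend to zero. By the Arzelà–Ascoli theorem, $\Sigma_R$ and $\mathrm D\Sigma_R$ converge locally uniformly along a sequence $R\to\infty$.

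**From now on, $\Sigma$ denotes this limit, and $\sigma_x$ denotes its standard deviations.** It is positive semidefinite and has the following properties.

- **(P1)** $\Sigma$ is $C^1$, with $\Sigma(0)=\Sigma(r)=0$ and $\mathrm D\Sigma(0)=0$.
- **(P2)** Every $\sigma_x$ is convex. These functions are locally Lipschitz, uniformly over unit vectors $x$.
- **(P3)** $\det\Sigma((1-t)\lambda+t\lambda')\ge(\det\Sigma(\lambda))^{1-t}(\det\Sigma(\lambda'))^t$ for $0<t<1$.
- **(P4)** If $M_R\to M$, then $\iota_R(M_R)$ is bounded, and each of its limit points $\lambda$ satisfies $\Sigma(\lambda)=M$.

#### A.5.2 Linearity on Singular Covariances

Fix a unit vector $x$, and let $Z=\{\lambda:\sigma_x(\lambda)=0\}$. This is a closed convex set containing $0$ and $r$.

**Lemma 4.** *There is a linear map $B:\operatorname{span}Z\to\mathbb R^{d\times(d-1)}$ such that $\Sigma(\lambda)=B(\lambda)B(\lambda)^\top$ for all $\lambda\in Z$.*

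*Proof.* Let $P=I-xx^\top$, and let $\Sigma_\perp$ be the compression of $\Sigma$ to $x^\perp$. Let $Z^\circ$ be the set of points of $Z$ where $\Sigma_\perp$ is invertible. It is relatively open in $Z$, and it is nonempty by (P4) with $M=P$. For $\lambda\in Z$, define
$$\Gamma(\lambda,\delta)=P\,\mathrm D\Sigma(\lambda)[\delta]\,x\in x^\perp .$$

By (P3) and (P4), $\{\det\Sigma>0\}$ is a nonempty open convex set disjoint from $Z$. Separating the two sets gives a nonzero linear functional $\psi$ such that
$$\Sigma(\lambda+\delta)\text{ is singular whenever }\lambda\in Z\text{ and }\psi(\delta)\le0.\tag{10}$$

**Step 1: A quadratic form that is constant on $Z^\circ$.** The one-sided directional derivative $\sigma_x'(\lambda;\delta)$ does not depend on $\lambda\in\operatorname{ri}Z$. To see this, take $\lambda,\lambda'\in\operatorname{ri}Z$ and write $\lambda=s\lambda'+(1-s)\lambda''$, with $\lambda''\in Z$ and $s\in(0,1)$. Convexity gives $\sigma_x(\lambda+st\delta)\le s\,\sigma_x(\lambda'+t\delta)$. Let $t\downarrow0$, and then exchange $\lambda$ and $\lambda'$. Denote the common derivative by $\nu(\delta)$.

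Near a point of $Z^\circ$, the Schur complement gives
$$\sigma_x^2\ge(P\Sigma x)^\top\Sigma_\perp^{-1}(P\Sigma x),$$
with equality where $\Sigma$ is singular. By (10), for $\lambda\in Z^\circ$,
$$\sigma_x'(\lambda;\delta)^2\ge N(\delta):=\Gamma(\lambda,\delta)^\top\Sigma_\perp(\lambda)^{-1}\Gamma(\lambda,\delta),\quad\text{with equality if }\psi(\delta)\le0.\tag{11}$$
A quadratic form is determined by its values on a half-space. Hence $N$ is the same for all $\lambda\in Z^\circ\cap\operatorname{ri}Z$ and, by continuity, for all $\lambda\in Z^\circ$.

Let $A=\ker N$. By convexity and (11), $\sigma_x(\lambda+\delta)^2\ge N(\delta)$ for $\lambda\in Z^\circ$ and all $\delta$. Taking $\delta=-\lambda$ shows that $\lambda\in A$. Therefore
$$\sigma_x^2\ge N\ \text{ on }\mathbb R^n,\qquad Z\subseteq A.\tag{12}$$

**Step 2: $Z$ spans $A$.** Fix $\lambda\in Z^\circ$ and a small $\delta\in A$ with $\psi(\delta)\le0$. By (10), $\Sigma(\lambda+\delta)$ has a null vector. Since $\Sigma_\perp$ is invertible there, we can write it as $x-y$ with $y\perp x$. Convexity gives
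$$\sigma_{x-y}(\lambda+s\delta)\le(1-s)\sigma_{x-y}(\lambda)=(1-s)\sigma_y(\lambda),\qquad0\le s\le1.$$
By the triangle inequality and (P2),
$$\sigma_x(\lambda+s\delta)\ge\sigma_y(\lambda+s\delta)-(1-s)\sigma_y(\lambda)\ge s\,(c_0-K\|\delta\|)\,\|y\|,$$
where $c_0,K>0$ depend only on $\lambda$. The left side is $o(s)$ by (11). Thus $y=0$ for small $\delta$, which means that $\lambda+\delta\in Z$. Such $\delta$ span $A$. Hence $A=\operatorname{span}Z$, and $\operatorname{ri}Z$ is open in $A$.

**Step 3: $\Gamma$ is linear in $\lambda$.** For $\lambda\in\operatorname{ri}Z$ and $y\perp x$,
$$\lim_{t\downarrow0}\sigma_{y+x/t}(\lambda+t\delta)^2=\sigma_y(\lambda)^2+2y^\top\Gamma(\lambda,\delta)+\nu(\delta)^2.\tag{13}$$
The right side is therefore nonnegative and convex in $\lambda$. Replace $y$ by $\pm sy$, discard the constant $\nu(\delta)^2$, divide by $s$, and let $s\downarrow0$. Both $\pm y^\top\Gamma(\cdot,\delta)$ are convex, so $\Gamma(\cdot,\delta)$ is affine on $\operatorname{ri}Z$. By continuity and (P1), it is the restriction to $Z$ of a linear map on $A$.

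**Step 4: If $a_k\in A$ and $a_k\to\lambda\in Z$, then $\|P\Sigma(a_k)x\|\le o(1)\,\sigma_x(a_k)$.** Fix $y\perp x$, $\lambda'\in\operatorname{ri}Z$, and $s\in(0,1)$. By Step 2, $(1-s)a_k+s\lambda'\in Z$ for large $k$. For every $\tau\in\mathbb R$, convexity of $\sigma_{y-\tau x}$ then gives
$$\sigma_y((1-s)a_k+s\lambda')\le(1-s)\,\sigma_{y-\tau x}(a_k)+s\,\sigma_y(\lambda').$$
Letting $k\to\infty$ and then $s\downarrow0$ yields $\liminf_k\inf_\tau\sigma_{y-\tau x}(a_k)\ge\sigma_y(\lambda)$. Where $\sigma_x>0$, we have
$$\inf_\tau\sigma_{y-\tau x}^2=\sigma_y^2-(y^\top\Sigma x)^2/\sigma_x^2 ,$$
and where $\sigma_x=0$, we have $\Sigma x=0$. Applying this to a basis of $x^\perp$ proves the claim.

**Step 5: $N$ has rank $d-1$.** Its rank is at most $d-1$ by (11). Suppose it is at most $d-2$, and let $\Pi$ be the orthogonal projection onto $A^\perp$. For $\varepsilon\in(0,1)$ and a unit vector $v\perp x$, set
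$$M_{\varepsilon,v}=P+\varepsilon(vx^\top+xv^\top)+2\varepsilon^2xx^\top .$$
This matrix is positive definite, with determinant $\varepsilon^2$.

Apply the Borsuk–Ulam theorem to $v\mapsto\Pi\,\iota_R(M_{\varepsilon,v})$, and let $R\to\infty$. By (P4), we obtain a unit vector $v_\varepsilon$ and points $\lambda_\varepsilon^\pm$, bounded uniformly in $\varepsilon$, such that
$$\Sigma(\lambda_\varepsilon^\pm)=M_{\varepsilon,\pm v_\varepsilon},\qquad\Pi\lambda_\varepsilon^+=\Pi\lambda_\varepsilon^-=:\varepsilon\eta_\varepsilon .$$
By (12), $N(\eta_\varepsilon)\le2$, so $\eta_\varepsilon$ is bounded. Along a sequence $\varepsilon\to0$, we may assume $(v_\varepsilon,\eta_\varepsilon,\lambda_\varepsilon^\pm)\to(v,\eta,\lambda^\pm)$. Then $\Sigma(\lambda^\pm)=P$, so $\lambda^\pm\in Z^\circ$.

The points $a_\varepsilon^\pm=\lambda_\varepsilon^\pm-\varepsilon\eta_\varepsilon$ lie in $A$, and $\sigma_x(a_\varepsilon^\pm)=\mathcal O(\varepsilon)$ by (P2). Step 4 gives $P\Sigma(a_\varepsilon^\pm)x=o(\varepsilon)$. Since $\Sigma$ is $C^1$,
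$$\pm\varepsilon v_\varepsilon=P\Sigma(\lambda_\varepsilon^\pm)x=\varepsilon\,\Gamma(\lambda^\pm,\eta)+o(\varepsilon).$$
Thus $\Gamma(\lambda^\pm,\eta)=\pm v$. Evaluating (11) at $\lambda^+$ gives $N(\eta)=1$.

At the midpoint of $\lambda_\varepsilon^+$ and $\lambda_\varepsilon^-$, (P2) gives $\sigma_x^2\le2\varepsilon^2$, and (P3) gives $\det\Sigma\ge\varepsilon^2$. Since $\det\Sigma\le\sigma_x^2\det\Sigma_\perp$, we have $\det\Sigma_\perp\ge1/2$ there. Hence $\bar\lambda=(\lambda^++\lambda^-)/2$ belongs to $Z^\circ$. By Step 3, $\Gamma(\bar\lambda,\eta)=0$. Evaluating (11) at $\bar\lambda$ gives $N(\eta)=0$, a contradiction.

**Step 6: The factorization.** Let $e_1,\dots,e_{d-1}$ be an $N$-orthonormal basis of $A^\perp$, and let $B(\lambda)$ have columns $\Gamma(\lambda,e_i)$. By Step 3, $B$ is linear. Regard $B(\lambda)$ as a square matrix, mapping $\mathbb R^{d-1}$ to $x^\perp$. On $Z^\circ$, (11) gives $B^\top\Sigma_\perp^{-1}B=I$, so $B$ is invertible and $\Sigma=BB^\top$.

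It remains to show that $Z^\circ$ is dense in $Z$. If $\lambda\in\operatorname{ri}Z\setminus Z^\circ$, then $\sigma_y(\lambda)=0$ for some nonzero $y\perp x$. Nonnegativity of (13) for all multiples of $y$ forces $y^\top B(\lambda)=0$. Thus $\operatorname{ri}Z\setminus Z^\circ$ lies in the zero set of the nonzero polynomial $\det B$ on $A$. Density follows, and continuity completes the proof. ∎

#### A.5.3 Counting Dimensions

Let
$$X=\{(w,\lambda):\|w\|=1,\ \Sigma(\lambda)=ww^\top\}.$$

**A topological property of $X$.** Any $d-1$ continuous real functions of $(w,\lambda)$, defined for all unit $w$ and all $\lambda$ and odd in $w$, have a common zero in $X$. Indeed, substitute $\lambda=\iota_R(ww^\top)$, apply the Borsuk–Ulam theorem, and let $R\to\infty$ using (P4).

**An algebraic property of $X$.** Take $(w,\lambda),(w',\lambda')\in X$. Since $d\ge3$, there is a unit vector $x$ orthogonal to both $w$ and $w'$. Apply Lemma 4 with this $x$. Then
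$$B(\lambda)=w\zeta^\top,\qquad B(\lambda')=w'\zeta'^\top,\qquad B(r)=0$$
for some unit vectors $\zeta,\zeta'$. The $C^1$ maps $\Sigma$ and $BB^\top$ agree on $Z$, so their derivatives along $\operatorname{span}Z$ agree on $\operatorname{ri}Z$, and hence on $Z$. Therefore
$$\mathrm D\Sigma(\lambda)[\lambda']=(\zeta^\top\zeta')(ww'^\top+w'w^\top),\qquad\mathrm D\Sigma(\lambda)[r]=0 .$$
Define a linear map $W_{w,\lambda}:\mathbb R^n\to\mathbb R^d$, which does not depend on $x$, by
$$W_{w,\lambda}\,\delta=\big(I-\tfrac12ww^\top\big)\,\mathrm D\Sigma(\lambda)[\delta]\,w .$$
It sends $\lambda'$ to $(\zeta^\top\zeta')w'$, $\lambda$ to $w$, and $r$ to $0$. Consequently, every $W$ in the linear span $\mathcal W$ of these maps satisfies
$$Wr=0,\qquad W\lambda\in\mathbb Rw\quad\text{for all }(w,\lambda)\in X.\tag{14}$$

**Constructing independent vectors.** For $j=0,\dots,d-1$, suppose $W_1,\dots,W_j\in\mathcal W$ have been chosen, and let
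$$X_j=\{(w,\lambda)\in X:W_1\lambda=\dots=W_j\lambda=0\}.$$
By (14), $X_j$ is the common zero set in $X$ of the $j$ odd functions $w^\top W_i\lambda$.

The vectors $w$ occurring in $X_j$ span at least $d-j$ dimensions. Otherwise, some $d-j-1$ linear functionals of $w$ would have no common zero on $X_j$. Together with the $j$ functions above, they would violate the topological property.

Choose $d-j$ pairs in $X_j$ whose vectors $w$ are linearly independent, and call their parameters the *$j$-th group*. Since $W_{w,\lambda}\lambda=w\ne0$, a generic linear combination of the maps belonging to these pairs is nonzero on every member of the group. Let $W_{j+1}$ be such a combination. By (14), it maps the $j$-th group to linearly independent vectors. By construction, it vanishes on $r$ and on all later groups.

Now consider a linear relation among $r$ and the members of all $d$ groups. Applying $W_1,\dots,W_d$ in turn shows that the coefficients of each group vanish. The coefficient of $r\ne0$ then vanishes too. We have found
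$$1+\sum_{j=0}^{d-1}(d-j)=\frac{d(d+1)}2+1$$
linearly independent vectors in $\mathbb R^n$, contradicting (9). ∎

### A.6 Convergence of Plain SGD

**Proof of Lemma 1.** Let $\Delta=F(\lambda)-F^*$, and let $\bar z$ minimize $\ell$. Couple $z=m+Cu$ with its counterpart $z^*=m^*+C^*u$ at the optimum.

*Energy.* The stationarity conditions are $\mathbb E\nabla\ell(z^*)=0$ and $\mathbb E\nabla^2\ell(z^*)=(C^*)^{-2}$. Gaussian integration by parts gives $\mathbb E\langle\nabla\ell(z^*),z^*-\bar z\rangle=d$ (cf. Domke, 2020, Theorem 10). By co-coercivity and strong convexity,
$$\mathbb E\|\nabla\ell(z^*)\|^2\le d,\qquad\mathbb E\|z^*-\bar z\|^2\le\kappa d .$$
Since $-\log\det$ is convex on $\mathbb S^d_{++}$, stationarity also gives
$$\mathbb E\big[\ell(z)-\ell(z^*)-\langle\nabla\ell(z^*),z-z^*\rangle\big]\le\Delta .$$
The integrand dominates both $\frac12\|\nabla\ell(z)-\nabla\ell(z^*)\|^2$ and $\frac1{2\kappa}\|z-z^*\|^2$. With $V=2d+4\Delta$, it follows that
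$$\mathbb E\|\nabla\ell(z)\|^2\le V,\qquad\|m-\bar z\|^2+\|C\|^2\le\kappa V .$$

Let $Y=1+\|u\|^2$. The second bound implies $\|\nabla\ell(z)\|^2\le\|z-\bar z\|^2\le\kappa VY$. We have $Y^2\le128e^{Y/8}$ and $\mathbb Ee^{Y/4}=e^{1/4}2^{d/2}$. For $y_0=3d+8\log\kappa+41$, this yields
$$\kappa\,\mathbb E\big[Y^2\mathbf 1_{Y>y_0}\big]\le128\,\kappa\,e^{1/4}2^{d/2}e^{-y_0/8}\le1 .$$
Splitting the expectation at $Y=y_0$ gives $\mathbb E[Y\|\nabla\ell(z)\|^2]\le(y_0+1)V$. By (5) and (6), the part of $\widehat g$ involving $\ell$ has squared norm at most $4Y\|\nabla\ell(z)\|^2$.

*Entropy.* Since $C^*\succeq I$, (1) gives $\theta^*\le1$. Letting $t\downarrow0$ in (7), with $\lambda_0=\lambda^*$, gives $d(\theta-\theta^*)^2\le2\Delta$. By (5) and (6),
$$\|\nabla h\|\le\sqrt d+d(1+\theta)\le d\,(3+|\theta-\theta^*|),$$
so $\|\nabla h\|^2\le18d^2+4d\Delta$.

Combining the two parts,
$$\mathbb E\|\widehat g\|^2\le8(y_0+1)(2d+4\Delta)+36d^2+8d\Delta\le\alpha(d+\Delta).\qquad∎$$

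**Proof of Theorem 5.** By Theorem 2, $F$ is $\frac1{2\kappa}$-strongly convex. Write $D_t=\mathbb E\|\lambda_t-\lambda^*\|^2$ and $\Delta_t=\mathbb EF(\lambda_t)-F^*$. Since $\gamma_t\le1/\alpha$, Lemma 1 gives
$$D_{t+1}\le\Big(1-\frac{\gamma_t}{2\kappa}\Big)D_t-2\gamma_t\Delta_t+\gamma_t^2\alpha(d+\Delta_t)\le\Big(1-\frac{\gamma_t}{2\kappa}\Big)D_t-\gamma_t\Delta_t+\gamma_t^2\alpha d .$$
Let $k=t+t_0$, and multiply by $(k-1)/\gamma_t$ to obtain
$$(k-1)\Delta_t\le\frac{(k-1)(k-2)D_t-k(k-1)D_{t+1}}{4\kappa}+dt_0 .$$
The first term on the right telescopes. Since $D_0\le4\kappa\Delta_0$,
$$\sum_{t=0}^{T-1}(t+t_0-1)\Delta_t\le t_0^2\Delta_0+dt_0T .$$
The weights sum to at least $T^2/2$, and Jensen's inequality completes the proof. ∎
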